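# A One-Sum Convergence Proof for SVD-free Nuclear Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The SECONE algorithm of Xiao, Li, Yang and Zhang minimizes a non-smooth convex loss plus a nuclear norm while computing one pair of singular vectors per iteration. Its $O(1/\sqrt{T})$ guarantee was proved in two stages: a bound on the gap of a penalized saddle-point problem, and a return to the original objective through a spectral projection. In this paper, we obtain the same guarantee, with the same hypotheses and constants, from a single telescoping sum. The proof uses no saddle function, averaged dual iterate, matrix decomposition or regret bound. It also covers the stochastic and proximal variants with a few extra lines each.

## 1 Introduction

Many learning tasks, including matrix completion and link prediction, call for a matrix of low rank. A common convex formulation is

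$$\min_{A\in\mathbb{R}^{m\times n}} F(A)=f(A)+\lambda\|A\|_* \tag{1}$$

where $f:\mathbb{R}^{m\times n}\to\mathbb{R}$ is convex, $\lambda>0$, and $\|A\|_*$ is the sum of the singular values of $A$.

Subgradient and proximal methods for (1) typically spend a singular value decomposition (SVD) on every step. Xiao *et al.* [2017] avoid this cost without assuming that $f$ is smooth. They write the nuclear norm as a maximum over the spectral norm ball, replace the ball by a hinge penalty, and run subgradient descent-ascent. Their main theorem bounds the error of the averaged iterate by $K/\sqrt{T}$ for an explicit $K$.

In this paper, we give a simpler proof of that theorem, based on two observations. First, Hölder's inequality eliminates the dual iterate within each step, so the penalized problem never has to be analyzed. Second, at every step, $K$ bounds the *sum* of the squared distance to the comparison point and the squared length of the search direction, suitably weighted. This lets one potential absorb both effects of the decreasing step size. The algorithms and bounds are due to Xiao *et al.*; our contribution is the proof.

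## 2 Related Work

We review the existing proof, and then the work on constrained problems from which our argument borrows.

### 2.1 Nuclear-norm Regularized Problems

The only earlier proof of Theorem 1 that we know is in [Xiao *et al.*, 2017, Section 4.1]. Its first part bounds a saddle gap at the averaged primal and dual iterates, using summation by parts, an integral estimate, and Jensen's inequality in each variable. Its second part distinguishes whether the averaged dual iterate is feasible. If it is not, the proof takes its SVD, clips the singular values, and bounds the resulting change.

Standard tools give an alternative route. The first part follows from the regret analysis of online gradient descent [Zinkevich, 2003], applied to both variables as is usual for saddle-point problems [Nedić and Ozdaglar, 2009; Nemirovski *et al.*, 2009]. The second follows by identifying the penalty as the conjugate of a norm restricted to a ball, a construction studied by Dünner *et al.* [2016]. Section 4.4 compares our proof with both routes.

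### 2.2 Constrained Problems

Penalties replace projections in [Mahdavi *et al.*, 2012]. Cutkosky and Orabona [2018] and Mhammedi [2022] account for infeasible iterates one round at a time, and the hinge penalty used here is Mhammedi's gauge distance to the spectral norm ball. Our inequality (4) is an instance of this per-round idea.

The argument closest in form to ours is in [Asgari and Neely, 2022, Section 2], which treats a different algorithm with constant step sizes. It proves a regret bound, applies it to the primal and dual sequences, cancels the bilinear terms, and removes the dual iterate without averaging it. We use the same cancellation, but need no regret bound. Telescoping a potential is also a classical technique, surveyed in [Bansal and Gupta, 2019].

## 3 Main Results

This section states the three algorithms of Xiao *et al.* and their guarantees.

### 3.1 The Basic Algorithm

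Write $\langle U,A\rangle=tr(U^\top A)$ and $[s]_+=\max\{s,0\}$. Let $\|\cdot\|_F$ and $\|\cdot\|_2$ be the Frobenius and spectral norms. We need only two facts about matrices: $\|U\|_2\le\|U\|_F$, and

$$\|A\|_*=\max_{\|U\|_2\le1}\langle U,A\rangle,\qquad\text{so that}\qquad\langle U,A\rangle\le\|U\|_2\|A\|_*. \tag{2}$$

> **Algorithm 1** SECONE [Xiao *et al.*, 2017]
>
> **Initialize:** $A_1=U_1=0$.
>
> **For** $t=1,\dots,T$, take a subgradient $g_t$ of $f$ at $A_t$ and a subgradient $h_t$ of $[\|\cdot\|_2-1]_+$ at $U_t$, and set
>
> $$A_{t+1}=A_t-\eta_tP_t,\qquad P_t=g_t+\lambda U_t,$$
>
> $$U_{t+1}=U_t-\tau_tQ_t,\qquad Q_t=\rho h_t-\lambda A_t.$$
>
> **Output:** $\widehat A_T=\frac1T\sum_{t=1}^TA_t$.

One may take $h_t=\mathbf u\mathbf v^\top$ for a leading singular pair of $U_t$ when $\|U_t\|_2>1$, and $h_t=0$ otherwise. Every admissible choice satisfies $\|h_t\|_F\le1$, because the hinge penalty is 1-Lipschitz in the Frobenius norm.

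**Assumption 1.** *The loss $f$ is nonnegative, $f(0)\le C$, and its subgradients have Frobenius norm at most $G$.*

Since $F$ is then continuous and coercive, it has a minimizer $A_*$. Let $U_T^*$ be any maximizer in (2) for $A=\widehat A_T$. Given a bound $\sigma$ on the iterates, put $D_1=\|A_*\|_F+\sigma$, $D_2=\|U_T^*\|_F+\sigma$, and

$$K=\frac{D_1^2}{2c_1}+c_1(G+\lambda\sigma)^2+\frac{D_2^2}{2c_2}+c_2(\rho+\lambda\sigma)^2.$$

**Theorem 1** ([Xiao *et al.*, 2017, Theorem 1]). *Suppose Assumption 1 holds, and Algorithm 1 uses $\rho\ge C$, $\eta_t=c_1/\sqrt t$ and $\tau_t=c_2/\sqrt t$, where $c_1,c_2>0$. If $\max\{\|A_t\|_F,\|U_t\|_F\}\le\sigma$ for all $t\le T$, then*

$$F(\widehat A_T)-F(A_*)\le\frac{K}{\sqrt T}.$$

### 3.2 The Stochastic Setting

When $f(A)=\mathbf E_\xi[f(A;\xi)]$, the variant SECONE-S draws an independent sample $\xi_t$ at step $t$ and takes $g_t$ to be a subgradient of $f(\cdot\,;\xi_t)$ at $A_t$. All selections, including $U_T^*$, are taken to be measurable.

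**Assumption 2.** *The loss $f$ is nonnegative and $f(0)\le C$. Moreover, $\mathbf E\|g_t\|_F^2\le G^2$, and $\bar g_t=\mathbf E[g_t\mid\xi_1,\dots,\xi_{t-1}]$ is a subgradient of $f$ at $A_t$.*

**Theorem 2.** *Suppose Assumption 2 holds, SECONE-S uses the parameters of Theorem 1, and the bound $\sigma$ on the iterates holds almost surely. Then*

$$\mathbf E[F(\widehat A_T)]-F(A_*)\le\frac{\mathbf E[K]}{\sqrt T}.$$

We have adjusted the original statement in two places. The second moment is bounded by $G^2$ rather than $G$, to match the role of $G$ in $K$. The right-hand side carries an expectation because $D_2$ is random.

### 3.3 Problems with an Additional Regularizer

Now let $F(A)=f(A)+\gamma\phi(A)+\lambda\|A\|_*$, with $\gamma>0$ and $\phi$ a finite convex function, and let $A_*$ minimize this $F$. The variant SECONE-P replaces the primal update by

$$A_{t+1}=\operatorname*{argmin}_{A}\ \gamma\phi(A)+\frac1{2\eta_t}\|A-(A_t-\eta_tP_t)\|_F^2.$$

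**Theorem 3.** *Suppose $\phi\ge0$ and $\phi(0)=0$. Under the hypotheses of Theorem 1, SECONE-P satisfies $F(\widehat A_T)-F(A_*)\le K/\sqrt T$.*

The condition $\phi\ge0$ is implicit in the original proof, which discards the term $-\gamma\phi(A_{T+1})$.

## 4 Theoretical Analysis

Section 4.1 contains the entire proof of the main theorem. The two variants are modifications of it.

### 4.1 Proof of Theorem 1

Write $U=U_T^*$ and define

$$r_t=\frac{\|A_t-A_*\|_F^2}{2c_1}+\frac{\|U_t-U\|_F^2}{2c_2},\qquad s_t=c_1\|P_t\|_F^2+c_2\|Q_t\|_F^2.$$

For $t\le T$, the triangle inequality bounds these four terms by the four terms of $K$, so

$$0\le s_t\le K-r_t. \tag{3}$$

Next, $\lambda\|A_*\|_*\le F(A_*)\le F(0)\le C\le\rho$. By (2) and the subgradient inequality for the hinge, which vanishes at $U$,

$$\lambda\langle U_t,A_*\rangle-\lambda\|A_*\|_*\le\lambda\|A_*\|_*(\|U_t\|_2-1)\le\rho[\|U_t\|_2-1]_+\le\rho\langle h_t,U_t-U\rangle. \tag{4}$$

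Therefore

$$\begin{aligned}
&f(A_t)+\lambda\langle U,A_t\rangle-F(A_*)\\
&\quad\overset{(a)}{\le}\langle g_t,A_t-A_*\rangle+\rho\langle h_t,U_t-U\rangle+\lambda\langle U,A_t\rangle-\lambda\langle U_t,A_*\rangle\\
&\quad\overset{(b)}{=}\langle P_t,A_t-A_*\rangle+\langle Q_t,U_t-U\rangle\\
&\quad\overset{(c)}{=}\sqrt t\,(r_t-r_{t+1})+\frac{s_t}{2\sqrt t}\\
&\quad\overset{(d)}{\le}\sqrt t\,(K-r_{t+1})-\sqrt{t-1}\,(K-r_t).
\end{aligned} \tag{5}$$

Here (a) combines (4) with the subgradient inequality for $f$. Step (b) adds and subtracts $\lambda\langle U_t,A_t\rangle$. Step (c) substitutes the updates into $r_{t+1}$ and expands the squares. Step (d) uses (3) and $\frac1{2\sqrt t}\le\sqrt t-\sqrt{t-1}$.

Sum (5) over $t=1,\dots,T$. The right-hand side telescopes. On the left, use the convexity of $f$ and $\langle U,\widehat A_T\rangle=\|\widehat A_T\|_*$ to get

$$T\big(F(\widehat A_T)-F(A_*)\big)\le\sqrt T\,(K-r_{T+1})\le\sqrt T\,K.\qquad\blacksquare$$

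**Remark 1 (other norms).** Singular values play no part in the proof. It applies unchanged to any regularizing norm whose dual norm is at most $\|\cdot\|_F$, with that dual norm in place of $\|\cdot\|_2$.

**Remark 2 (inexact singular vectors).** Suppose we only have unit vectors with $\theta_t=\mathbf u_t^\top U_t\mathbf v_t\ge\|U_t\|_2-\epsilon_t$. Take $h_t=\mathbf u_t\mathbf v_t^\top$ if $\theta_t>1$, and $h_t=0$ otherwise. Then $\|h_t\|_F\le1$ and

$$\langle h_t,U_t-U\rangle\ge[\theta_t-1]_+\ge[\|U_t\|_2-1]_+-\epsilon_t.$$

Thus (4) holds up to an additive $\rho\epsilon_t$, and the error is at most $K/\sqrt T+\frac\rho T\sum_{t=1}^T\epsilon_t$.

### 4.2 Proof of Theorem 2

Inequality (4) and identities (b) and (c) hold on every sample path. Step (a) holds after adding $\langle\bar g_t-g_t,A_t-A_*\rangle$ to its right-hand side. This term does not involve the random matrix $U$, and it has mean zero because $A_t$ is determined by $\xi_1,\dots,\xi_{t-1}$.

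Minkowski's inequality gives $\mathbf E\|P_t\|_F^2\le(G+\lambda\sigma)^2$, so $0\le\mathbf E[s_t]\le\mathbf E[K-r_t]$. Hence (d), and with it all of (5), holds in expectation. Summing as before completes the proof. $\blacksquare$

### 4.3 Proof of Theorem 3

The assumptions on $\phi$ preserve $\lambda\|A_*\|_*\le F(A_*)\le F(0)\le\rho$, so (3) and (4) still hold. We treat the proximal step in the usual way for composite objectives [Duchi *et al.*, 2010]. Its optimality condition is $A_{t+1}=A_t-\eta_t(P_t+w_t)$ for some subgradient $w_t$ of $\gamma\phi$ at $A_{t+1}$. Expanding the square gives

$$\langle P_t,A_t-A_*\rangle+\langle w_t,A_{t+1}-A_*\rangle=\frac{\|A_t-A_*\|_F^2-\|A_{t+1}-A_*\|_F^2}{2\eta_t}+\frac{\eta_t}2\big(\|P_t\|_F^2-\|w_t\|_F^2\big).$$

Use this identity for the primal half of (c). Drop the term $-\frac{\eta_t}{2}\|w_t\|_F^2$ and apply $\gamma\phi(A_{t+1})-\gamma\phi(A_*)\le\langle w_t,A_{t+1}-A_*\rangle$. With the new $F$, inequality (5) becomes

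$$f(A_t)+\gamma\phi(A_{t+1})+\lambda\langle U,A_t\rangle-F(A_*)\le\sqrt t\,(K-r_{t+1})-\sqrt{t-1}\,(K-r_t).$$

Since $\phi(A_1)=0\le\phi(A_{T+1})$, we have $\sum_{t=1}^T\phi(A_{t+1})\ge\sum_{t=1}^T\phi(A_t)\ge T\phi(\widehat A_T)$. Summing completes the proof. $\blacksquare$

### 4.4 Comparison with Earlier Arguments

Table 1 lists what each route to Theorem 1 requires once the results it cites are written out.

**Table 1:** Steps needed to prove Theorem 1

| Step | Xiao *et al.* [2017] | Standard tools (Section 2.1) | Section 4.1 |
|---|---|---|---|
| Saddle gap and averaged dual iterate | needed | needed | not needed |
| Jensen's inequality | both variables | both variables | $f$ only |
| Removing the penalty | SVD, projection, two cases | conjugate of a restricted norm | line (4) |
| Summing over $t$ | summation by parts and a bound on $\sum t^{-1/2}$ | the same, inside the regret bound | one telescoping sum |

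Adapting the argument of Asgari and Neely [2022] would also avoid the averaged dual iterate, but it would still require a regret bound for decreasing step sizes. In our proof, that bound is replaced by step (d).
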